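\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\pot}{\mathrm{pot}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Variational Conditions for Monotone Multi-Population Entropy-Regularized Mean-Field Games with Unequal Discount Factors}
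\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much entropy regularization a monotone mean-field game (MFG) needs when its populations discount the future at different rates. We consider discrete-time games with separable costs, a Lipschitz Lasry--Lions monotone coupling, and transition kernels that do not depend on the state distributions. With a common discount factor, any positive regularization gives a unique mean-field equilibrium (MFE). We show that this fails for any two distinct discount factors, even for otherwise identical populations under linear congestion. We then give an explicit variational quantity $\Lambda$, which depends only on the discount factors, the regularization parameters, and the Lipschitz constant, and prove that $\Lambda=1$ is the exact threshold over games with any number of populations. If $\Lambda<1$, then the MFE is unique for every initial distribution and horizon, finite-horizon MFEs converge geometrically to the infinite-horizon MFE, and the number of best responses needed to approximate it is polylogarithmic in the accuracy and independent of the horizon and of the state and action spaces. If $\Lambda>1$, then uniqueness fails for some games, and computing an MFE to constant accuracy is PPAD-hard, already for affine couplings and a fixed horizon. Potential couplings have their own exact threshold. For a small gap $\delta$ between two discount factors, the critical regularization is of order $\delta$ for monotone couplings and $\delta^2$ for monotone potential couplings.
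\end{abstract}

\section{Introduction}

In this work, we study uniqueness and computation of equilibria in discrete-time regularized mean-field games (MFGs) whose populations have different discount factors. Convergence of iterative algorithms for MFGs is usually proved under one of two hypotheses. The first is contraction. For games with population-dependent discount factors, Ayd{\i}n and Ba\c{s}ar \cite{AB} obtained a horizon-independent contraction condition in the form of a one-dimensional minimization, and used it to approximate an infinite-horizon mean-field equilibrium (MFE) by finite-horizon ones. Conditions of this kind require the regularization to dominate the interaction, which biases the equilibrium. The second hypothesis is the monotonicity condition of Lasry and Lions \cite{LL}. It covers congestion and crowd aversion, and it allows interactions of any strength.

The Lasry--Lions argument adds up the optimality inequalities of all populations, so it needs them to weigh time in the same way. If population $i$ gives time $t$ the weight $\beta_i^t$, no rescaling of the objectives makes the weights agree. It is then natural to ask whether unequal patience really destroys the monotone theory and, if it does, how much regularization repairs it. We answer both questions for entropy regularization, separable costs, and kernels that do not depend on the state distributions. For example, suppose that the coupling is the $L$-Lipschitz gradient of a convex potential, and let $\rho_i$ be the regularization parameter of population $i$. Then the relevant condition is
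\begin{equation}\label{eq:intro}
\inf_{1<r<\beta_{\max}^{-1}}\ \max_i\ \frac{L\beta_i}{2\rho_i}\left(\frac{1}{\sqrt{(1-r^{-2})(1-\beta_i^2r^2)}}-\frac1{1-\beta_i}\right)<1 .
\end{equation}
Under \eqref{eq:intro}, a damped best-response iteration converges linearly, at a rate independent of the horizon. If the left-hand side exceeds $1$, then finding an approximate MFE is PPAD-hard among games whose populations have these parameters.

The main difficulty is to show that the condition is sharp. To prove sufficiency, we measure all populations with one artificial discount factor $r^{-2}$. When the condition fails, each $r$ has a witness against this argument. However, the witness depends on $r$ and only controls a weighted sum over time, whereas a coupling must be monotone at each time separately. We bridge this gap by combining time shifts of the witnesses through P\'olya's theorem on positive polynomials. The result is a monotone game that reproduces the Curie--Weiss equation $u=\tanh(\lambda u)$, and critical copies of such a game can be wired into a circuit.

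\subsection{Literature Review}

Contraction conditions for regularized MFGs appear in \cite{AKS,CK}. Horizon-independent versions are proved in \cite{ABS} for one population, in \cite{AB} for several, and in \cite{YAB} in continuous time. We take from \cite{AB} the model with population-dependent discounting and the idea of optimizing over a geometric weight. That work assumes no monotonicity, and it allows general strongly convex regularizers and kernels that depend on the state distributions, so our results do not contain its results. On the other hand, in its notation, the condition of \cite[Theorem 3]{AB} forces $\rho_i>\beta_iK_iL_i$ however close the discount factors are. The regularization that we need vanishes with their gap.

On the monotone side, \cite{Perolat} proves uniqueness and convergence of mirror descent for multi-population games, \cite{Guillou} gives last-iterate rates, and \cite{Geist} relates potential MFGs to concave optimization. In all of these, the agents weigh time in the same way. Discounting itself is studied in \cite{CC}, where strong discounting yields uniqueness, and in \cite{LDC}, which concerns the efficiency and stability of stationary equilibria. We are not aware of an earlier uniqueness threshold for monotone MFGs with population-dependent discount factors.

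General Lipschitz MFGs are PPAD-hard \cite{YGH}. Static routing games with class-specific costs can have several equilibria \cite{Milchtaich} and are also PPAD-hard \cite{KW}. These results allow non-monotone interactions, and they do not locate a regularization threshold. In our hard instances the interaction is monotone at every time.

Several of our tools are classical. Weighted monotonicity goes back to \cite{Rosen}, and the use of complementary quadratic inequalities for the two halves of a feedback loop to \cite{Zames}. Our nested algorithm is the method of continuation \cite{PW}. Section~\ref{sec:step1} uses a local-to-global positivity argument in the spirit of \cite{EMT}, and Section~\ref{sec:step3} uses principal-minor arguments from the theory of P-matrices \cite{FP}.

\subsection{Contributions}

All results are for the model of Section~\ref{sec:prelim}.
\begin{enumerate}
\item In Section~\ref{sec:var}, we define variational quantities $\Lambda_\mon$ and $\Lambda_\pot$ for monotone and for monotone potential couplings. We also bound the response of a regularized control problem when it is measured with a discount factor other than its own (Lemma~\ref{lem:response}).
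\item In Section~\ref{sec:alg}, we show that $\Lambda<1$ gives uniqueness, horizon-independent algorithms, and geometric convergence of finite-horizon MFEs (Theorem~\ref{thm:below}). The state and action spaces may be continuous, and no mixing is assumed.
\item In Section~\ref{sec:sharp}, we show that $\Lambda>1$ gives non-uniqueness and PPAD-hardness when the number of populations is unrestricted (Theorem~\ref{thm:above}). Theorems~\ref{thm:below} and \ref{thm:above} together are the main result.
\item In Section~\ref{sec:two}, we treat two populations. For any two distinct discount factors and small regularization, uniqueness can fail under linear congestion, and potential games are PPAD-hard at inverse-polynomial accuracy. For finite games, if the Lipschitz constant is measured in the Fisher metric, then the uniqueness threshold is unchanged and one population per type attains it (Theorem~\ref{thm:fisher}).
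\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

The state space $X$ and the action space $A$ are standard Borel spaces. We fix a probability measure $\nu$ on $A$, which is uniform when $A$ is finite. A game consists of the following.
\begin{enumerate}
\item There is a horizon $T\in\mathbb N\cup\{\infty\}$, and there are $N$ populations with masses $m_i>0$ that sum to $1$.
\item Population $i\in[N]$ has an initial law $\tau_{0,i}$, a kernel $p_i(\cdot\mid x,a)$, and a bounded measurable cost $c_i(x,a)$.
\item Population $i$ has a discount factor $\beta_i\in(0,1)$ and a regularization parameter $\rho_i>0$. We call $(\beta_i,\rho_i)$ its \emph{type}.
\item The \emph{coupling} $f$ assigns to each $\tau\in\mathcal P(X)^N$ measurable functions $f_i(\tau):X\to\R$, bounded uniformly in $\tau$.
\end{enumerate}
A policy $\pi_i$ is a sequence of densities $\pi_{t,i}(\cdot\mid x)$ with respect to $\nu$. Against a flow $\tau=(\tau_t)_{0\le t<T}$ in $\mathcal P(X)^N$, it costs
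\[
J_i(\pi_i,\tau)=\E\sum_{t<T}\beta_i^t\Bigl(c_i(x_t,a_t)+f_i(\tau_t)(x_t)+\rho_i\log\pi_{t,i}(a_t\mid x_t)\Bigr).
\]
A profile $\pi$, together with the flow $\tau$ of state laws that it generates, is an \emph{$\varepsilon$-MFE} if $J_i(\pi_i,\tau)\le\inf J_i(\cdot,\tau)+\varepsilon$ for every $i$. It is an \emph{MFE} if $\varepsilon=0$. Policies that agree almost surely are identified.

If the coupling is replaced by a given bounded cost flow $y=(y_{t,i})$, the unique optimal policy is given by the regularized Bellman equations. Omitting the index $i$, these are
\begin{equation}\label{eq:bellman}
\begin{gathered}
Q_t(x,a)=c(x,a)+y_t(x)+\beta\int V_{t+1}(x')\,p(dx'\mid x,a),\\
V_t(x)=-\rho\log\int e^{-Q_t(x,a)/\rho}\,\nu(da),\qquad \pi_t(a\mid x)=e^{(V_t(x)-Q_t(x,a))/\rho}.
\end{gathered}
\end{equation}
Here $V_T=0$ if $T<\infty$, and $V$ is the bounded solution if $T=\infty$. We write $\Gamma(y)$ for the flow generated by these policies, and call one evaluation of $\Gamma$ a \emph{best response}. The MFE flows are the solutions of $\tau=\Gamma(f(\tau))$, where $f$ acts at each time separately.

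Let $\|\cdot\|_1$ be the total variation norm (the $\ell_1$-norm if $X$ is finite), and let $|g|_\osc=\frac12(\sup g-\inf g)$. For an $N$-tuple $g$ of functions and an $N$-tuple $h$ of signed measures of total mass zero, put
\[
\langle g,h\rangle=\sum_im_i\int g_i\,dh_i,\qquad \|g\|_*^2=\sum_im_i|g_i|_\osc^2,\qquad \|h\|^2=\sum_im_i\|h_i\|_1^2 .
\]
Then $|\langle g,h\rangle|\le\|g\|_*\|h\|$. For flows and $r>1$, put $\langle g,h\rangle_r=\sum_tr^{-2t}\langle g_t,h_t\rangle$, and define $\|g\|_{*,r}^2$ and $\|h\|_r^2$ with the same weights.

\begin{assumption}\label{ass:1}
For all $\tau,\tau'\in\mathcal P(X)^N$,
\[
\langle f(\tau')-f(\tau),\tau'-\tau\rangle\ge0\qquad\text{and}\qquad\|f(\tau')-f(\tau)\|_*\le L\|\tau'-\tau\| .
\]
\end{assumption}

The coupling is \emph{potential} if there is a function $F$ such that $F(\tau')-F(\tau)=\int_0^1\langle f(\tau+\theta(\tau'-\tau)),\tau'-\tau\rangle\,d\theta$ for all $\tau,\tau'$. Monotonicity then says that $F$ is convex. The basic example, for finite $X$, is congestion: $f_i(\tau)(x)=\varphi_x(\bar\tau(x))$, where $\bar\tau=\sum_im_i\tau_i$ and each $\varphi_x$ is nondecreasing and Lipschitz.

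\begin{definition}
Let $\B$ be a finite set of types and $L>0$. The class $\mathcal G_\mon(\B,L)$ consists of all games, with any number of populations, that satisfy Assumption~\ref{ass:1} and whose types lie in $\B$. The class $\mathcal G_\pot(\B,L)$ consists of those among them whose coupling is potential.
\end{definition}

The symbol $\bullet$ stands for either $\mon$ or $\pot$. We handle the two classes together by means of the multiplier sets
\[
\mathcal M_\mon=\bigl\{(q,\sqrt{q^2+L^2}):q\ge0\bigr\},\qquad \mathcal M_\pot=\{(L/2,L/2)\}.
\]

\begin{lemma}\label{lem:coupling}
Consider a game in $\mathcal G_\bullet(\B,L)$ and let $(q,R)\in\mathcal M_\bullet$. If $h=\tau'-\tau$ and $g=f(\tau')-f(\tau)$, then
\[
\|g\|_*^2\le 2q\langle g,h\rangle+(R^2-q^2)\|h\|^2 .
\]
\end{lemma}
\begin{proof}
For $\bullet=\mon$ this is immediate from Assumption~\ref{ass:1}. For $\bullet=\pot$ it is the Baillon--Haddad inequality \cite{BH}, which we prove for our norms in Appendix~\ref{app:a}.
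\end{proof}

\section{Variational Conditions for Monotone MFGs}\label{sec:var}

\subsection{Statements of Main Results}

Let $\beta_{\max}$ be the largest discount factor in $\B$. For $1<r<\beta_{\max}^{-1}$, define
\[
\sa_\beta(r)=\frac{\beta}{\sqrt{(1-r^{-2})(1-\beta^2r^2)}},\qquad \sbb_\beta=\frac\beta{1-\beta},\qquad
W(r,q,R)=\max_{(\beta,\rho)\in\B}\frac{R\,\sa_\beta(r)-q\,\sbb_\beta}{\rho},
\]
and set
\[
\Lambda_\bullet=\inf\bigl\{W(r,q,R):\ 1<r<\beta_{\max}^{-1},\ (q,R)\in\mathcal M_\bullet\bigr\}.
\]
Thus $\Lambda_\pot$ is the left-hand side of \eqref{eq:intro}. With $z=r^{-2}$, we have
\begin{equation}\label{eq:identity}
(1-z)(1-\beta^2/z)=(1-\beta)^2-(z-\beta)^2/z .
\end{equation}
Hence $\sa_\beta(r)\ge\sbb_\beta$, with equality exactly when $r^{-2}=\beta$. If $\B$ has only one discount factor, then $\Lambda_\mon=\Lambda_\pot=0$. Otherwise $\Lambda_\pot>0$, since $\max_\beta(\sa_\beta-\sbb_\beta)$ is positive and continuous in $r$ and diverges at both ends of the interval.

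\begin{theorem}\label{thm:below}
Suppose that $\Lambda_\bullet<1$. Choose $r$, $(q,R)\in\mathcal M_\bullet$, and $\lambda\in(0,1)$ with $W(r,q,R)\le\lambda$, and put
\[
\kappa=\max_{(\beta,\rho)\in\B}\frac{\sa_\beta(r)}\rho,\qquad C_0=\frac{2\kappa(1+q\kappa)}{1-\lambda},\qquad D=\lceil 2LC_0\rceil .
\]
Then the following hold for every game in $\mathcal G_\bullet(\B,L)$.
\begin{enumerate}
\item[(i)] For each $T\in\mathbb N\cup\{\infty\}$ there is exactly one MFE. Denote its flow by $\tau^T$.
\item[(ii)] If $|c_i+f_i|\le\bar c$ for all $i$, then for $t<T<\infty$,
\[
\|\tau^T_t-\tau^\infty_t\|\le\frac{C_0\,\bar c}{1-\beta_{\max}}\;r^{-(T-t)} .
\]
\item[(iii)] For $\varepsilon\in(0,1)$, an $\varepsilon$-MFE can be found with $O\bigl(\log^D(2/(\varepsilon\min_im_i))\bigr)$ best responses. The implied constant does not depend on $T$, $N$, $X$, or $A$.
\item[(iv)] Let $\bullet=\pot$ and $0<\alpha\le\min\{1,(1-\lambda)/(6\kappa^2L^2)\}$. From any initial flow, the iteration $\tau^{(n+1)}=(1-\alpha)\tau^{(n)}+\alpha\Gamma(f(\tau^{(n)}))$ satisfies
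\[
\|\tau^{(n)}-\tau^T\|_r^2\le\Bigl(1+\frac1{4\alpha}\Bigr)\Bigl(1-\frac{\alpha(1-\lambda)}2\Bigr)^n\|\tau^{(0)}-\tau^T\|_r^2 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:above}
Suppose that $\Lambda_\bullet>1$. There are a finite set $X$, an integer $T_0$, and $\varepsilon>0$, depending only on $(\bullet,\B,L)$, with the following properties. Consider the games in $\mathcal G_\bullet(\B,L)$ with state space $X$, two actions, deterministic transitions, and an affine coupling.
\begin{enumerate}
\item[(i)] One of these games has at least three MFEs for every horizon $T\ge T_0$, including $T=\infty$.
\item[(ii)] For each fixed finite $T\ge T_0$, it is PPAD-hard to find an $\varepsilon$-MFE of such a game. The input lists the populations, their masses, and the coefficients of the coupling; the masses and coefficients are rational.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:below} is proved in Section~\ref{sec:alg} and Theorem~\ref{thm:above} in Section~\ref{sec:sharp}. We make no claim when $\Lambda_\bullet=1$. If all types have the same $\rho$, then $\Lambda_\bullet=\rho_\bullet/\rho$ for a critical regularization $\rho_\bullet$, which behaves as follows.

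\begin{corollary}
Let the discount factors be $\beta\pm\delta/2$. For fixed $\beta\in(0,1)$, as $\delta\downarrow0$,
\[
\rho_\pot\sim\frac{L\,\delta^2}{16(1-\beta)^3},\qquad \rho_\mon\sim\frac{L\sqrt\beta\,\delta}{2(1-\beta)^2}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:identity}, $\sa_{\beta'}-\sbb_{\beta'}=(1+o(1))(z-\beta')^2/(2(1-\beta)^3)$ as $z,\beta'\to\beta$. This difference stays away from zero if $z$ stays away from $\beta$. So $z=\beta$ asymptotically minimizes the larger of the two differences, which gives $\rho_\pot$.

For $\rho_\mon$, put $q=L\sinh s$. Then $R\sa-q\sbb=\frac L2\bigl((\sa-\sbb)e^s+(\sa+\sbb)e^{-s}\bigr)$, whose infimum over $s\ge0$ is $L\sqrt{\sa^2-\sbb^2}$. This gives the lower bound. At $z=\beta$ the same $s$ is asymptotically optimal for both types, which gives the upper bound.
\end{proof}

For the discount factors $0.95$ and $0.96$, one finds $\rho_\pot\approx0.07L$. The choice $(q,R)=(0,L)$, which ignores monotonicity, would require $\rho>24L$.

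\subsection{A Weighted Response Inequality}

The next lemma concerns only the control problems and does not involve the coupling.

\begin{lemma}\label{lem:response}
Let $0\le q\le R$ and $W(r,q,R)\le\lambda$, where $\lambda\in(0,1]$. For bounded cost flows $y,y'$, put $g=y'-y$ and $h=\Gamma(y')-\Gamma(y)$. Then
\[
2q\langle g,h\rangle_r+(R^2-q^2)\|h\|_r^2\le\lambda\|g\|_{*,r}^2\qquad\text{and}\qquad\|h\|_r\le\kappa\|g\|_{*,r}.
\]
\end{lemma}
\begin{proof}
It suffices to prove the first inequality for $\lambda=1$. Indeed, applying that case to $(q/\lambda,R/\lambda)$ gives the general case, and applying it to $(0,1/\kappa)$ gives the second inequality. Both sides are sums over populations, so we fix one population and omit its index. We have $R\,\sa_\beta\le\rho+q\,\sbb_\beta$.

Assume first that $T<\infty$. Consider the optimally controlled chain for the cost flow $y+\theta g$, let $\mu_t$ be its state law, and let a dot denote $\partial/\partial\theta$. For $k\ge1$, define
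\[
\eta_{s,k}=\E[g_{s+k}(x_{s+k})\mid x_s,a_s]-\E[g_{s+k}(x_{s+k})\mid x_s],
\]
with $\eta_{s,k}=0$ if $s+k\ge T$. Differentiating \eqref{eq:bellman} shows that $\dot Q_s$ and $\dot V_s$ are the conditional expectations of $\sum_{k\ge0}\beta^kg_{s+k}(x_{s+k})$ given $(x_s,a_s)$ and given $x_s$, respectively. Therefore
\begin{equation}\label{eq:score}
\xi_s:=\frac{\partial}{\partial\theta}\log\pi_s(a_s\mid x_s)=-\frac1\rho\sum_{k\ge1}\beta^k\eta_{s,k}.
\end{equation}
Only the policy depends on $\theta$, so $d\dot\mu_t/d\mu_t=\E[\sum_{s<t}\xi_s\mid x_t]$. In the filtration generated by $x_0,a_0,x_1,a_1,\dots$, the variables $\xi_s$ and $\eta_{s,k}$ are martingale differences at the step that reveals $a_s$. By orthogonality,
\begin{equation}\label{eq:three}
\begin{gathered}
\int g_t\,d\dot\mu_t=\sum_{s<t}\E[\eta_{s,t-s}\,\xi_s],\qquad
\|\dot\mu_t\|_1^2\le\int\Bigl(\frac{d\dot\mu_t}{d\mu_t}\Bigr)^2d\mu_t\le\sum_{s<t}\E\,\xi_s^2,\\
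\sum_{s<t}\E\,\eta_{s,t-s}^2\le\Var_{\mu_t}(g_t)\le|g_t|_\osc^2 .
\end{gathered}
\end{equation}

By \eqref{eq:score}, $\sum_{k\ge1}\beta^k(\eta_{s,k}-q\xi_s)=-(\rho+q\,\sbb_\beta)\xi_s$. The Cauchy--Schwarz inequality gives
\[
R^2\sa_\beta^2\,\xi_s^2\le\Bigl(\sum_{k\ge1}(\beta r)^{2k}\Bigr)\sum_{k\ge1}r^{-2k}(\eta_{s,k}-q\xi_s)^2 .
\]
Since $\sa_\beta^2=\bigl(\sum_{k\ge1}(\beta r)^{2k}\bigr)\bigl(\sum_{k\ge1}r^{-2k}\bigr)$, this rearranges to
\[
\sum_{k\ge1}r^{-2k}\bigl(2q\,\eta_{s,k}\xi_s+(R^2-q^2)\xi_s^2\bigr)\le\sum_{k\ge1}r^{-2k}\eta_{s,k}^2 .
\]
The terms on the left with $s+k\ge T$ are nonnegative, and we drop them. Multiply by $r^{-2s}$, take expectations, sum over $s$, and use \eqref{eq:three}. This yields
\[
\sum_{t<T}r^{-2t}\Bigl(2q\int g_t\,d\dot\mu_t+(R^2-q^2)\|\dot\mu_t\|_1^2\Bigr)\le\sum_{t<T}r^{-2t}|g_t|_\osc^2 .
\]
The left-hand side is convex in $\dot\mu$, and $h_t=\int_0^1\dot\mu_t\,d\theta$. The claim follows from Jensen's inequality.

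For $T=\infty$, truncate the horizon. At each fixed time, the truncated value functions and policies converge uniformly, so the state laws converge in total variation. Since $r>1$, dominated convergence completes the proof.
\end{proof}

Lemmas~\ref{lem:coupling} and \ref{lem:response} bound the same quadratic form from opposite sides. Together they give a stability estimate.

\begin{lemma}\label{lem:stable}
In the setting of Theorem~\ref{thm:below}, let $\theta\in[0,1]$. If $\tau=\Gamma(\theta f(\tau)+y)$ and $\tau'=\Gamma(\theta f(\tau')+y')$, then $\|\tau'-\tau\|_r\le C_0\|y'-y\|_{*,r}$.
\end{lemma}
\begin{proof}
Put $h=\tau'-\tau$, $e=y'-y$, and $g=\theta(f(\tau')-f(\tau))+e$. The coupling $\theta f$ belongs to the same class as $f$, so the two lemmas give
\[
\|g-e\|_{*,r}^2\le2q\langle g-e,h\rangle_r+(R^2-q^2)\|h\|_r^2\le\lambda\|g\|_{*,r}^2+2q\kappa\|e\|_{*,r}\|g\|_{*,r}.
\]
The left-hand side is at least $\|g\|_{*,r}^2-2\|e\|_{*,r}\|g\|_{*,r}$. Hence $(1-\lambda)\|g\|_{*,r}\le2(1+q\kappa)\|e\|_{*,r}$, and we conclude from $\|h\|_r\le\kappa\|g\|_{*,r}$.
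\end{proof}

\section{Iterative Algorithms and Convergence to the Infinite-Horizon MFE}\label{sec:alg}

In this section, we prove Theorem~\ref{thm:below}. The following recursion switches the coupling on in $D$ equal steps.

\medskip
\begin{algorithm}[H]
\caption{Nested Best Response $\widehat S_j(y)$ with Loop Length $n$}\label{alg:1}
\lIf{$j=0$}{\Return $\Gamma(y)$}
Choose any flow $\tau$\;
\For{$k=1,\dots,n$}{$\tau\leftarrow\widehat S_{j-1}\bigl(y+f(\tau)/D\bigr)$\;}
\Return $\tau$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
(i) The set of flows is complete under $\|\cdot\|_r$ and has diameter at most $d_r=2/\sqrt{1-r^{-2}}$. We show by induction on $j\le D$ that $\tau=\Gamma(\frac jDf(\tau)+y)$ has a solution $S_j(y)$ for every bounded $y$. By Lemma~\ref{lem:stable}, such a solution is unique and $C_0$-Lipschitz in $y$. We have $S_0=\Gamma$. For $j\ge1$, the map $\tau\mapsto S_{j-1}(y+f(\tau)/D)$ has Lipschitz constant at most $C_0L/D\le\frac12$, and its fixed point is $S_j(y)$. Thus $S_D(0)$ is the only MFE flow.

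(ii) Let $V^\infty$ be the value functions at the infinite-horizon MFE. Let $\widetilde V_i$ be the value of the one-stage problem with cost $c_i+f_i(\tau^\infty_{T-1})$. Put $y_{T-1}=V^\infty_{T-1}-\widetilde V$ and $y_t=0$ for $t<T-1$. With this extra cost, the horizon-$T$ problem against $\tau^\infty$ has value $V^\infty_{T-1}$ at time $T-1$, and hence the same policies as the infinite-horizon problem at earlier times. So the first $T$ terms of $\tau^\infty$ solve $\tau=\Gamma(f(\tau)+y)$ with horizon $T$. By \eqref{eq:bellman},
\[
|y_{T-1,i}|\le\beta_i\sup|V^\infty_{T,i}|\le\frac{\beta_{\max}\,\bar c}{1-\beta_{\max}} .
\]
The bound follows from Lemma~\ref{lem:stable} and $\beta_{\max}r<1$.

(iii) Let $\varepsilon_j=\sup_y\|\widehat S_j(y)-S_j(y)\|_r$. The loop in Algorithm~\ref{alg:1} iterates a $\frac12$-contraction with error at most $\varepsilon_{j-1}$ per step. Hence $\varepsilon_j\le2^{-n}d_r+2\varepsilon_{j-1}$, and $\varepsilon_D\le2^{D-n}d_r$. Computing $\tau=\widehat S_D(0)$ takes $n^D$ best responses.

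Let $\pi$ be optimal against $\tau$, and let $\tau'=\Gamma(f(\tau))$ be its flow. By Lemma~\ref{lem:response}, $\|\tau'-\tau\|_r\le(1+\kappa L)\varepsilon_D$. Against $\tau'$, population $i$ can therefore gain at most
\[
2\sum_t\beta_i^t\,|f_i(\tau'_t)-f_i(\tau_t)|_\osc\le\frac{2L(1+\kappa L)\,\varepsilon_D}{\sqrt{m_i(1-\beta_i^2r^2)}}
\]
by deviating from $\pi_i$. It suffices to take $n=O(\log(2/(\varepsilon\min_im_i)))$.

(iv) Write $\tau^*=\tau^T$. For the current iterate $\tau$, put
\[
e=\tau-\tau^*,\qquad g=f(\tau)-f(\tau^*),\qquad h=\Gamma(f(\tau))-\tau^*,\qquad S=\langle g,e\rangle_r .
\]
Lemmas~\ref{lem:coupling} and \ref{lem:response} with $q=R=L/2$ give $\langle g,h\rangle_r\le\lambda S$ and $\|h\|_r^2\le\kappa^2LS$. Define
\[
B(\tau)=\sum_tr^{-2t}\bigl(F(\tau_t)-F(\tau_t^*)-\langle f(\tau_t^*),e_t\rangle\bigr),\qquad U(\tau)=B(\tau)+2L\alpha\|e\|_r^2 .
\]
Assumption~\ref{ass:1} gives $0\le B(\tau)\le\min\{S,\frac L2\|e\|_r^2\}$. For the next iterate $\tau^+=\tau+\alpha(h-e)$, the Lipschitz bound on $f$ and convexity of the squared norm give
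\begin{align*}
B(\tau^+)&\le B(\tau)-\alpha(1-\lambda)S+L\alpha^2\bigl(\|h\|_r^2+\|e\|_r^2\bigr),\\
\|\tau^+-\tau^*\|_r^2&\le(1-\alpha)\|e\|_r^2+\alpha\|h\|_r^2 .
\end{align*}
Consequently,
\[
U(\tau^+)\le B(\tau)-\alpha\bigl(1-\lambda-3\alpha\kappa^2L^2\bigr)S+\Bigl(1-\frac\alpha2\Bigr)2L\alpha\|e\|_r^2\le\Bigl(1-\frac{\alpha(1-\lambda)}2\Bigr)U(\tau).
\]
The claim follows because $2L\alpha\|e\|_r^2\le U(\tau)\le(\frac L2+2L\alpha)\|e\|_r^2$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:1} is a slow-fast scheme with $D$ time scales. By \cite[Theorem 8]{AB}, nesting cannot relax a condition obtained by composing Lipschitz bounds. There is no conflict, because the bound $C_0$ on each intermediate map $S_j$ comes from monotonicity.
\end{remark}

\section{Sharpness of the Variational Conditions}\label{sec:sharp}

In this section, we assume that $\Lambda_\bullet>1$ and prove Theorem~\ref{thm:above}. In our games, each population makes a single binary decision and then pays for it over several periods. Step 1 chooses the payments, Step 2 realizes them by a monotone coupling, and Step 3 builds a circuit.

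\subsection{Step 1: Balancing Payment Schedules at Every Time}\label{sec:step1}

A \emph{schedule} consists of a type $(\beta,\rho)\in\B$, an integer $s\ge0$, and real numbers $y_1,\dots,y_K$ with
\begin{equation}\label{eq:schedule}
\sum_{k=1}^K\beta^ky_k=-\rho .
\end{equation}
It is \emph{active} at the times $s+1,\dots,s+K$, and its payment at time $s+k$ is $y_k$. Put $e_\pot(y)=Ly-y^2\in\R$ and $e_\mon(y)=(y,\,L^2-y^2)\in\R^2$. Inequalities between vectors are componentwise.

\begin{proposition}\label{prop:balance}
There are $H\ge1$ and schedules $j=1,\dots,n$, with weights $m_j>0$ and payments $Y_{t,j}$, such that no schedule is active after time $H$ and
\begin{equation}\label{eq:balance}
\sum_{j\text{ active at }t}m_j\,e_\bullet(Y_{t,j})>0\qquad\text{for }t=1,\dots,H .
\end{equation}
\end{proposition}
\begin{proof}
Associate with each schedule the polynomial $\sum_ke_\bullet(y_k)z^{s+k-1}$. Let $\mathcal E_d$ be the convex cone generated by the polynomials of the schedules with $s+K-1\le d$. We need an element of some $\mathcal E_d$ whose $d+1$ coefficients are all positive.

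We first claim that for every $z>0$, some $P\in\bigcup_d\mathcal E_d$ has $P(z)>0$. Fix $(q,R)\in\mathcal M_\bullet$, a type $(\beta,\rho)$, and $K$. With sums over $1\le k\le K$, put
\[
\Sigma_0=\sum\beta^k,\quad\Sigma_1=\sum z^k,\quad\Sigma_2=\sum(\beta^2/z)^k,\quad y_k=q-\frac{\rho+q\Sigma_0}{\Sigma_2}\Bigl(\frac\beta z\Bigr)^k .
\]
Then \eqref{eq:schedule} holds, and
\begin{equation}\label{eq:witness}
\sum z^k\bigl(R^2-(y_k-q)^2\bigr)=\frac{R^2\Sigma_1\Sigma_2-(\rho+q\Sigma_0)^2}{\Sigma_2}.
\end{equation}
If $z=r^{-2}\in(\beta_{\max}^2,1)$, the numerator tends to $R^2\sa_\beta(r)^2-(\rho+q\,\sbb_\beta)^2$ as $K\to\infty$. This is positive for some type, since $W(r,q,R)>1$. For all other $z>0$, the numerator tends to infinity when $\beta=\beta_{\max}$. So \eqref{eq:witness} is positive for a suitable schedule.

For $\bullet=\pot$ we have $R^2-(y-q)^2=e_\pot(y)$, and the claim follows. For $\bullet=\mon$, suppose that the claim fails at $z$. Separating the cone of values $P(z)$ from the open positive quadrant gives a nonzero $\mu\ge0$ with $\mu\cdot P(z)\le0$ for all $P$. Since $R^2-(y-q)^2=(2q,1)\cdot e_\mon(y)$ and $q\ge0$ is arbitrary, \eqref{eq:witness} excludes $\mu_2>0$. To exclude $\mu_2=0$, note that $\B$ has at least two discount factors, so one of them satisfies $\beta\ne z$. For that type and $K=2$, the affine function $y_1+zy_2$ is nonconstant on the line \eqref{eq:schedule}, so it takes positive values. This proves the claim.

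We now combine these witnesses. To $P=\sum_kP_kz^k\in\mathcal E_d$, associate the function $\sum_kP_kx^k(1-x)^{d-k}$ on $[0,1]$. The polynomial $(1+z)P\in\mathcal E_{d+1}$ gives the same function. Hence all such functions form a convex cone $\mathcal K$, which is closed under multiplication by $x$ and by $1-x$.

Every $x\in[0,1]$ has a member of $\mathcal K$ that is positive at $x$. For $0<x<1$, use the claim with $z=x/(1-x)$. For both endpoints, use $d=2$ and a schedule with $s=0$, $K=3$, and $y_1=y_3=L/2$, where $y_2$ is determined by \eqref{eq:schedule}.

By compactness, there are finitely many $\psi_l\in\mathcal K$ and a continuous partition of unity $(\zeta_l)$ with $\sum_l\zeta_l\psi_l>0$ on $[0,1]$. Replace each $\zeta_l$ by a sufficiently close Bernstein polynomial. This gives a member of $\mathcal K$ that is positive on all of $[0,1]$; say it comes from $P\in\mathcal E_d$.

P\'olya's theorem \cite[Theorem 56]{HLP} states that if a homogeneous polynomial in $(x,x')$ is positive on $\{x,x'\ge0,\ x+x'=1\}$, then its product with $(x+x')^l$ has only positive coefficients for all large $l$. Applying it to each component shows that $(1+z)^lP\in\mathcal E_{d+l}$ has $d+l+1$ positive coefficients.
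\end{proof}

\subsection{Step 2: Monotone Games with Several Equilibria}\label{sec:step2}

Suppose that we are given populations $j\in[n]$ with masses $m_j$, types in $\B$, and decision times $s_j<H$. Equip $\R^n$ with the inner product $\langle u,v\rangle_m=\sum_jm_ju_jv_j$ and its norm $|\cdot|_m$. Call affine maps $G_1,\dots,G_H:\R^n\to\R^n$ \emph{admissible} if the following hold.
\begin{itemize}
\item Each $G_t$ is monotone and $L$-Lipschitz, and its linear part is self-adjoint if $\bullet=\pot$.
\item If $s_j\ge t$, then $G_t$ does not depend on $u_j$ and its $j$th component is zero.
\end{itemize}
These conditions are unchanged when the masses are rescaled, so we may always normalize the masses to sum to $1$.

Define a game with $X=\{0,\dots,H+1\}\times\{\pm1\}$, $A=\{\pm1\}$, $c_j=0$, and initial state $(0,1)$. From $(t,\varsigma)$, population $j$ moves to $(t+1,a)$ if $t=s_j$, and to $(\min\{t+1,H+1\},\varsigma)$ otherwise. With $G_0=G_{H+1}=0$, the coupling is
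\[
f_j(\tau)(t,\varsigma)=\varsigma\,G_{t,j}(w_t(\tau)),\qquad w_{t,j}(\tau)=\tau_j(t,1)-\tau_j(t,-1).
\]
For a policy profile, let $u_j$ be the mean action of population $j$ at time $s_j$. Define
\[
Z_j(u)=-\frac1{\rho_j}\sum_t\beta_j^{\,t-s_j}G_{t,j}(u).
\]

\begin{lemma}\label{lem:realize}
For admissible maps, this game belongs to $\mathcal G_\bullet(\B,L)$. If $T>H$, then its MFEs correspond to the solutions of $u=\tanh Z(u)$, and every $\varepsilon$-MFE satisfies
\[
|u_j-\tanh Z_j(u)|^2\le2\varepsilon/(\rho_j\beta_j^{s_j}) .
\]
\end{lemma}
\begin{proof}
Let $\Delta$ denote increments between two points of $\mathcal P(X)^n$. Then $\langle\Delta f,\Delta\tau\rangle=\sum_t\langle\Delta G_t,\Delta w_t\rangle_m\ge0$, and
\[
\|\Delta f\|_*^2\le\sum_t|\Delta G_t|_m^2\le L^2\sum_t|\Delta w_t|_m^2\le L^2\|\Delta\tau\|^2 .
\]
If $\bullet=\pot$, then $G_t$ is the gradient of a quadratic function $F_t$ for $\langle\cdot,\cdot\rangle_m$, and $\sum_tF_t(w_t(\tau))$ is a potential.

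Let $I(u')$ be the relative entropy, with respect to $\nu$, of the law on $\{\pm1\}$ with mean $u'$. A policy of population $j$ whose decision has mean $u'$ costs at least $\rho_j\beta_j^{s_j}\bigl(I(u')-Z_j(u)u'\bigr)$. Equality holds when the policy is uniform at all other times. Since $I'=\artanh$ and $I''\ge1$, both remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}(i)]
Take one population for each schedule of Proposition~\ref{prop:balance}, with the type, weight, and time $s_j$ of that schedule. For each $t$, we define a matrix $C_t$ on the coordinates that are active at $t$, and extend it by zero. Let $\one$ be the vector of ones.

If $\bullet=\pot$, then \eqref{eq:balance} says that $|Y_t|_m^2<L\langle Y_t,\one\rangle_m$. We put $C_tu=Y_t\langle Y_t,u\rangle_m/\langle Y_t,\one\rangle_m$. If $\bullet=\mon$, then \eqref{eq:balance} says that $Y_t$ makes an acute angle with $\one$ and that $|Y_t|_m<L|\one|_m$. We let $C_t$ be $|Y_t|_m/|\one|_m$ times the planar rotation that takes the direction of $\one$ to that of $Y_t$.

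In both cases the $C_t$ are admissible, have norm strictly less than $L$, and satisfy $C_t\one=Y_t$. For $G_t=C_t$, write $Z(u)=Mu$. By \eqref{eq:schedule},
\begin{equation}\label{eq:M}
M\one=\one .
\end{equation}
Now take $G_t=\lambda C_t$, with $\lambda>1$ so close to $1$ that these maps are still admissible. There is $u_0>0$ with $u_0=\tanh(\lambda u_0)$. By Lemma~\ref{lem:realize}, the vectors $0$ and $\pm u_0\one$ give three MFEs.
\end{proof}

\subsection{Step 3: Critical Blocks and PPAD-Hardness}\label{sec:step3}

We first tune the game of Step 2 to the point where uniqueness is about to fail. Let $\theta$ be the largest real number that is an eigenvalue of some principal submatrix of $M$. By \eqref{eq:M}, $\theta\ge1$. Choose a minimal index set that attains $\theta$, delete the other populations, and divide the corresponding principal submatrices of $M$ and of each $C_t$ by $\theta$. This preserves admissibility. We call the result a \emph{critical block}, and keep the notation $n$, $C_t$, $M$ for it.

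The matrix $I-M$ is now singular. Its proper principal minors are positive, because proper principal submatrices of $M$ have no eigenvalue in $[1,\infty)$. So the adjugate of $I-M$ has rank one and a positive diagonal. It follows that the right and left kernels of $I-M$ are spanned by vectors $v$ and $\ell$ with $\ell_jv_j>0$ for all $j$. We normalize them so that $\sum_j\ell_jv_j^3=3$.

\begin{lemma}\label{lem:block}
A critical block has the following properties.
\begin{enumerate}
\item[(a)] There is $C$ such that $|u|_\infty^3\le C\,|\artanh u-Mu|_\infty$ for all $u\in(-1,1)^n$.
\item[(b)] There are $H'\in\{H+1,H+2\}$ and $\phi,\chi\in\R^n$ such that, with $E=\diag\bigl(\beta_j^{H'-s_j}/(\rho_jm_j)\bigr)$,
\[
\phi\cdot v=1,\qquad\phi\cdot E\ell=0,\qquad\chi\cdot v=0,\qquad\chi\cdot E\ell=1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $u\ne0$. Write $\artanh u-Mu=(I-M+\diag(d))u$ with $d_j\ge u_j^2/3$, and put $\Pi=\prod_j(1+d_j)$. Expansion in principal minors gives $\det(I-M+\diag(d))\ge c\,(\Pi-1)$ for a constant $c>0$. Each cofactor is affine in each $d_j$, so it is $O(\Pi)$. The inverse matrix therefore has norm $O(\Pi/(\Pi-1))$. Finally, $\Pi/(\Pi-1)\le4/|u|_\infty^2$.

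(b) It suffices to choose $H'$ so that $E\ell$ and $v$ are linearly independent. Neither vector has a zero coordinate. So if they were parallel for both choices of $H'$, all the $\beta_j$ would have a common value $\beta$. Then $Mv=v$ would give
\[
0\le\sum_t\beta^t\langle C_tv,v\rangle_m=-\sum_jm_j\rho_j\beta^{s_j}v_j^2<0,
\]
which is a contradiction.
\end{proof}

Part (b) gives a block an output $\phi$ and a separate input $\chi$. This is what allows a symmetric coupling to pass a signal in one direction only. Each block will compute a cube root, so we reduce from the following problem.

\begin{lemma}\label{lem:cube}
There is an absolute constant $\delta_0>0$ for which the following problem is PPAD-hard. The input consists of affine functions $P_1,\dots,P_K$ on $\R^K$ with coefficients in $\{0,\pm\frac12,\pm1\}$, such that each function involves at most two variables and each variable occurs in at most two functions. The task is to find $x\in\R^K$ with $|x_k^3-P_k(x)|\le\delta_0$ for all $k$.
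\end{lemma}
\begin{proof}
We use \textsc{Pure-Circuit}. In this problem each node is the output of one gate and must be given a value in $\{0,1,\bot\}$, subject to the following rules. A NOT gate negates an input in $\{0,1\}$. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$. The problem is PPAD-complete even if each node is the input of exactly one gate \cite[Corollary 2.3]{DFHM}.

Give each node $w$ a variable $x_w$ and an affine function $P_w$. For a NOT gate with input $u$, take $-x_u$. For a NOR gate with inputs $u,u'$, take $-x_u-x_{u'}-1$. For the two outputs of a PURIFY gate with input $u$, take $x_u\pm\frac12$. With two auxiliary variables per node, impose
\[
x_w^3=x_w',\qquad (x_w')^3=x_w'',\qquad (x_w'')^3=P_w(x),
\]
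each up to an error $\delta_0\le1$.

The largest modulus $\bar x$ of a variable satisfies $\bar x^3\le2\bar x+2$, so $\bar x\le2$. For a small absolute $\delta_0$, it follows that $|x_w^{27}-P_w(x)|\le0.1$ for all $w$. Applying this where $|x_w|$ is largest gives $|x_w|\le1.1$ for all $w$. Moreover, $\pm P_w(x)\ge0.4$ implies $\pm x_w\ge0.9$. Assign the value $1$ if $x_w\ge0.9$, the value $0$ if $x_w\le-0.9$, and $\bot$ otherwise. Whenever a gate prescribes an output, the corresponding $P_w$ has the right sign and modulus at least $0.4$. The two functions of a PURIFY gate differ by $1$, so one of them has modulus at least $\frac12$. Thus all gates are satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}(ii)]
Given an instance of Lemma~\ref{lem:cube}, take $K$ copies of the critical block, with mean decisions $u=(u^1,\dots,u^K)$. For $t\le H$, let $G_t$ act by $C_t$ on each copy. For a small $\sigma>0$, define the convex quadratic function
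\[
\Psi(u)=\frac{\sigma^2}2\sum_k\Bigl(\chi\cdot u^k-\sigma P_k\bigl(\phi\cdot u^1/\sigma,\dots,\phi\cdot u^K/\sigma\bigr)\Bigr)^2 .
\]
Let $G_{H'}$ have components $m_j^{-1}\partial\Psi/\partial u^k_j$, where $m_j$ is the mass within one block, and let $G_t=0$ for $H<t<H'$. Below, implied constants depend only on the block. Since the instance has bounded degree, the linear part of $G_{H'}$ has norm $O(\sigma^2)$. It is self-adjoint and positive semidefinite. So for small $\sigma$ the maps are admissible, and Lemma~\ref{lem:realize} applies with $H'$ in place of $H$.

Let $u$ come from a $\sigma^{10}$-MFE, and define $w$ by $\sigma w=\tanh Z(u)$. By Lemma~\ref{lem:realize}, $|u-\sigma w|_\infty=O(\sigma^5)$. As $Z$ is $O(1)$-Lipschitz in the sup norm, $\artanh(\sigma w)=Z(\sigma w)+O(\sigma^5)$. Put $x_k=\phi\cdot w^k$ and $\omega_k=\chi\cdot w^k-P_k(x)$. In copy $k$, this equation reads
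\begin{equation}\label{eq:wired}
\artanh(\sigma w^k)-\sigma Mw^k=-\sigma^3E\Bigl(\omega_k\chi-\sum_{l}\omega_{l}\,\frac{\partial P_{l}}{\partial x_k}\,\phi\Bigr)+O(\sigma^5).
\end{equation}
Lemma~\ref{lem:block}(a) gives $|w|_\infty^3=O(1+|w|_\infty)$, so $|w|_\infty=O(1)$. The left-hand side of \eqref{eq:wired} is then $\sigma(I-M)w^k+\frac{\sigma^3}3(w^k)^3+O(\sigma^5)$, where the cube is taken componentwise. Hence $(I-M)w^k=O(\sigma^2)$. Since $\phi\cdot v=1$ and $\chi\cdot v=0$, it follows that
\[
w^k=x_kv+O(\sigma^2),\qquad\omega_k=-P_k(x)+O(\sigma^2).
\]
Now take the scalar product of \eqref{eq:wired} with $\ell$. The term $(I-M)w^k$ and the multiple of $\phi$ both vanish, and we obtain
\[
x_k^3=P_k(x)+O(\sigma^2).
\]
Also $x_k=\phi\cdot u^k/\sigma+O(\sigma^4)$. Thus, for a fixed small rational $\sigma$, any sufficiently accurate approximations of the numbers $\phi\cdot u^k/\sigma$ solve the instance.

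It remains to make the data rational. They are built from finitely many real constants that do not depend on the instance. Add a small multiple of the identity to each $C_t$ on its active coordinates. Then replace $m$, $\phi$, $\chi$, and the matrices $\diag(m)C_t$ by close rational approximations, keeping zero rows and columns, and keeping the matrices symmetric if $\bullet=\pot$. The maps remain admissible because their norms were strictly below $L$. Every cost changes by an arbitrarily small amount, uniformly over instances. So, with $\varepsilon=\sigma^{10}/2$, an $\varepsilon$-MFE of the rounded game is a $\sigma^{10}$-MFE of the original one. The construction takes polynomial time, and $T_0=H'+1$ works. The game of part (i) can be placed on the same state space by adding zero maps.
\end{proof}

\section{Games with Two Populations}\label{sec:two}

Theorem~\ref{thm:above} uses many populations of each type. In this section, we ask what happens with two. We begin with a small example in which patience is the only difference between them.

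\begin{proposition}\label{prop:example}
Let $0<\beta_1<\beta_2<1$ and $0\le\rho\le\beta_1(\beta_2-\beta_1)^2/256$. There is a game with seven states, two actions, $T=3$, and coupling $f_i(\tau)(x)=\bar\tau(x)$ that has two MFEs with different aggregate flows. Its two populations have discount factors $\beta_1$ and $\beta_2$, and they have the same mass, initial law, kernel, cost, and regularization parameter $\rho$. The unregularized case $\rho=0$ is included.
\end{proposition}
\begin{proof}
Put $\bar\beta=(\beta_1+\beta_2)/2$, $\gamma_1=1$, and $\gamma_2=\bar\beta/\beta_2$. The states are $o,+,-,+',-',e_1,e_2$, and the last four are absorbing. All agents start at $o$, where actions $1$ and $2$ lead to $+$ and $-$. From $\pm$, action $k$ leads to $e_k$, $\pm'$, and $\mp'$ with probabilities $\frac12$, $\frac{1+\gamma_k}4$, and $\frac{1-\gamma_k}4$. The cost $c$ equals $\Theta$ at $e_1$, equals $\bar\beta\Theta/2$ for action $2$ at $\pm$, and is zero otherwise.

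As $\Theta\to\infty$, population $i$ chooses action $i$ at time $1$ with probability tending to one, uniformly over flows. Let $u_i$ be its mean sign at time $1$. In this limit,
\[
\bar\tau_1(+)-\bar\tau_1(-)=\tfrac12(u_1+u_2),\qquad\bar\tau_2(+')-\bar\tau_2(-')=\tfrac14(\gamma_1u_1+\gamma_2u_2).
\]
So moving to $+$ costs population $i$ an amount $2(\mathsf Ku)_i$ more than moving to $-$, where $\mathsf K_{ij}=\frac{\beta_i}4(1+\beta_i\gamma_i\gamma_j/4)$. We have $\operatorname{tr}\mathsf K<5/8$ and
\[
\det\mathsf K=\frac{\beta_1\beta_2}{64}(\beta_1\gamma_1-\beta_2\gamma_2)(\gamma_1-\gamma_2)=-\frac{\beta_1(\beta_2-\beta_1)^2}{256}.
\]
Hence $\det(\rho I+\mathsf K)<0$.

If $\rho=0$, the limiting description is exact for large $\Theta$. Both $u=0$ and $u=(\mathsf K_{12}/\mathsf K_{11},-1)\in[-1,1]^2$ are equilibria, since the latter has $(\mathsf Ku)_1=0$ and $(\mathsf Ku)_2>0$.

If $\rho>0$, consider the best-response map on the polytope $\mathcal P(\{+,-\})\times\mathcal P(\{+',-',e_1,e_2\})$ of aggregate flows. As $\Theta\to\infty$, it converges uniformly to a map that factors through $u$ and induces $u\mapsto-\tanh(\mathsf Ku/\rho)$. The fixed point with $u=0$ is interior and has index $\operatorname{sign}\det(I+\mathsf K/\rho)=-1$. For large $\Theta$, a small ball around this point therefore has fixed-point index $-1$, while the whole polytope has index $1$. So there are fixed points both inside and outside the ball.
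\end{proof}

Next, we merge the populations of each type in the games of Section~\ref{sec:step2}. Let $I_i$ be the set of populations of type $i$, and let $\bar m_i$ be their total mass. The \emph{merged game} has states $(j,t,\varsigma)$. An agent of population $i$ starts at $(j,0,1)$, for $j\in I_i$, with probability $m_j/\bar m_i$. It keeps the label $j$ and moves and pays as population $j$ did, where now
\[
w_{t,j}(\tau)=\frac{\bar m_i}{m_j}\bigl(\tau_i(j,t,1)-\tau_i(j,t,-1)\bigr),\qquad j\in I_i .
\]
We set $f_i=0$ at labels outside $I_i$. The computations of Lemma~\ref{lem:realize} show that the merged coupling is affine, monotone, potential if $\bullet=\pot$, and $(L/\underline m)$-Lipschitz, where $\underline m=\min_jm_j$. The two games have the same MFEs, and an $\underline m\varepsilon$-MFE of the merged game is an $\varepsilon$-MFE of the original one.

\begin{corollary}
Fix any two distinct discount factors. For some fixed horizon, it is PPAD-hard to find an $\varepsilon$-MFE of a two-population game with these discount factors, two actions, and an affine, monotone, $1$-Lipschitz potential coupling. Here $\varepsilon$ and the common regularization parameter are inverse polynomial in $|X|$.
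\end{corollary}
\begin{proof}
Choose a rational $\rho$ so small that $\Lambda_\pot>1$ for $L=1$. Merge the instances of Theorem~\ref{thm:above}(ii), for which $1/\underline m=O(K)$. Then multiply the coupling and $\rho$ by $\underline m$.
\end{proof}

The loss in the Lipschitz constant disappears under a different choice of norms. Let $X$ and $A$ be finite, and let $f$ be $C^1$ on a neighborhood of $\mathcal P(X)^N$. We say that $f$ is \emph{$L$-Lipschitz in the Fisher metric} if
\begin{equation}\label{eq:fisher}
\sum_im_i\Var_{\tau_i}\bigl(Df_i(\tau)h\bigr)\le L^2\sum_im_i\sum_{x:\,\tau_i(x)>0}\frac{h_i(x)^2}{\tau_i(x)}
\end{equation}
whenever $\tau$ is generated at some time by some policy profile, and each $h_i$ has mass zero and is carried by the support of $\tau_i$. For $C^1$ couplings, this is weaker than the Lipschitz bound in Assumption~\ref{ass:1}. By the Cauchy--Schwarz inequality, it also holds for the crowd-aversion cost $L\log(\epsilon+\bar\tau(x))$, for every $\epsilon>0$.

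\begin{theorem}\label{thm:fisher}
Consider finite $X$ and $A$ and $C^1$ couplings, and replace the Lipschitz bound in the definition of $\mathcal G_\bullet(\B,L)$ by \eqref{eq:fisher}. If $\Lambda_\bullet<1$, then parts (i) and (ii) of Theorem~\ref{thm:below} still hold. If $\Lambda_\bullet>1$, then some game in this class with at most one population per type has at least three MFEs for all large $T$.
\end{theorem}
\begin{proof}
Let $\Lambda_\bullet<1$ and $T<\infty$. Linearize $\tau=\Gamma(\theta f(\tau)+y)$ at a solution, with $\theta\in[0,1]$. This gives $h=D\Gamma\,g$ and $g=\theta\,Df(\tau)h+e$, where $e$ is the variation of $y$. At each time, use the two mutually dual Hilbert norms that appear in \eqref{eq:fisher}. By the middle terms of \eqref{eq:three}, Lemma~\ref{lem:response} holds for $D\Gamma$ in these norms. Lemma~\ref{lem:coupling} holds for $Df(\tau_t)$ in these norms as well; for $\bullet=\pot$, it is the Cauchy--Schwarz inequality for a positive semidefinite form of norm at most $L$. The proof of Lemma~\ref{lem:stable} thus applies in the Hilbert norms. Comparing norms as in \eqref{eq:three}, we obtain $\|h\|_r\le C_0\|e\|_{*,r}$.

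Taking $e=0$ shows that every solution is nondegenerate. By the implicit function theorem and compactness, the number of solutions is locally constant in $(\theta,y)$, and it equals $1$ at $\theta=0$. So the solution is unique, and it is $C_0$-Lipschitz in $y$. An infinite-horizon MFE exists by the Schauder--Tychonoff theorem. The proof of Theorem~\ref{thm:below}(ii) applies to each such MFE, which is therefore the limit of the $\tau^T$ and hence unique.

Now let $\Lambda_\bullet>1$, and merge the game of Theorem~\ref{thm:above}(i). At a time $t\le H$, every policy gives $\tau_i(j,t,1)+\tau_i(j,t,-1)=m_j/\bar m_i$ for $j\in I_i$. By the Cauchy--Schwarz inequality,
\[
|w_t(h)|_m^2\le\sum_i\bar m_i\sum_{x:\,\tau_i(x)>0}\frac{h_i(x)^2}{\tau_i(x)}.
\]
The left-hand side of \eqref{eq:fisher} is at most $|\lambda C_tw_t(h)|_m^2\le L^2|w_t(h)|_m^2$ for $1\le t\le H$, and it vanishes at all other times. So \eqref{eq:fisher} holds, and the merged game keeps the three MFEs.
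\end{proof}

\section{Conclusion}

We have found the exact amount of entropy regularization that compensates for unequal discount factors in monotone MFGs with separable costs and distribution-independent kernels, when the number of populations is unrestricted. Above this amount, equilibria are unique and can be approximated with a horizon-independent number of best responses. Below it, equilibria need not be unique and are PPAD-hard to find, so no polynomial-time algorithm covers the class unless every problem in PPAD can be solved in polynomial time.

Some questions remain open. We have not treated $\Lambda=1$. For exactly two populations with the total variation Lipschitz bound, Theorem~\ref{thm:below} and Proposition~\ref{prop:example} give the order $\delta^2$ of the potential threshold, but not its constant. For non-potential couplings, we do not know whether a single-loop iteration converges linearly whenever $\Lambda_\mon<1$. Finally, the proof of Lemma~\ref{lem:response} rests on martingale orthogonality, which suggests looking for a counterpart for controlled diffusions.

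\appendix
\section{Proof of Lemma~\ref{lem:coupling} for Potential Couplings}\label{app:a}

We must show that $\|g\|_*^2\le L\langle g,h\rangle$. Fix points $x_i,x_i'\in X$ and real numbers $\alpha_i$, and put $k=(\alpha_i(\delta_{x_i}-\delta_{x_i'}))_{i\in[N]}$. Restrict $F$ to the finite-dimensional convex set
\[
\prod_i\operatorname{conv}\{\tau_i,\tau_i',\delta_{x_i},\delta_{x_i'}\}.
\]
On this set, $F$ is convex and has an $L$-Lipschitz derivative. We claim that
\[
\langle g,k\rangle^2\le L\,\langle g,h\rangle\,\|k\|^2 .
\]
By continuity, we may move $\tau$ and $\tau'$ into the relative interior of the set. By mollification, we may then assume that $F$ is $C^2$ near the segment between them. Let $\mathcal H$ be the average of its Hessian over this segment. It is a symmetric positive semidefinite form with $\mathcal H(h,\cdot)=\langle g,\cdot\rangle$ and $\mathcal H(k,k)\le L\|k\|^2$. The claim now follows from $\mathcal H(h,k)^2\le\mathcal H(h,h)\,\mathcal H(k,k)$.

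The supremum of $\langle g,k\rangle$ over all such $k$ with $\|k\|\le1$ equals $\|g\|_*$, which completes the proof. \qed

\end{document}
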